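# Best Possible Rates for Estimating a Score Function of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a continuous density on the line, positive on an interval and zero elsewhere, with quantile function $Q$. Assume that $J=f'(Q)/f(Q)$ is absolutely continuous and $\int_0^1|J'|<\infty$. At a fixed unknown $f$, we study the estimation of $J$ in integrated squared error, and of the Fisher information $\int_0^1J^2$ in absolute error. In both problems the best rate that can be guaranteed for all large $n$ is $(\log n/n)^{1/3}$, and it is attained almost surely. If an $f$-dependent set of sample sizes of logarithmic density zero may be ignored, the best rate in probability is $(n\log n)^{-1/3}$. We also prove an integral test. When $nb_n^3$ is nonincreasing, accuracy $b_n$ can be guaranteed on a set of sample sizes of positive upper logarithmic density if and only if $\sum b_n^3=\infty$. The examples showing necessity are log-concave.

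## 1. Introduction

Let $X_1,X_2,\dots$ be independent with distribution function $F$ and quantile function $Q$. Suppose that the density $f$ is positive and differentiable on $(a,b)$ and zero elsewhere. Put

$$g(u)=f(Q(u)),\qquad J(u)=g'(u)=\frac{f'(Q(u))}{f(Q(u))},\qquad I=\int_0^1J^2 .$$

Thus $-J$ is the score function and $I$ is the Fisher information. Let $\mathcal B$ be the class of those $F$ for which

(B.i) $J$ is absolutely continuous and $\int_0^1|J'|<\infty$,

(B.ii) $f(a+)=f(b-)=0$.

The errors of estimators $J_n$, $I_n$ based on $X_1,\dots,X_n$ are

$$L_n=\int_0^1(J_n-J)^2,\qquad L_n^*=|I_n-I| .$$

Csörgő and Révész (1986) gave a nearest neighbour (N.N.) estimator with $L_n=O(n^{-1/9+\eta})$ a.s., for any given $\eta>0$, when $J'$ is bounded and some further conditions hold. They also estimated $I$ consistently, without a rate. In their Remark 3.3 they point out that the results of Beran (1974) give $L_n=O_P(n^{-1/4})$ under the weaker condition $\int|J'|<\infty$, though only in probability. We determine how far these results can be improved under Beran's condition.

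There are two answers. First (cf. Theorem 3.1), a taut string drawn through a band around an N.N. estimator of $g$ gives

$$L_n+L_n^*=O\big((\log n/n)^{1/3}\big)\quad\text{a.s. for every }F\in\mathcal B, \tag{1.1}$$

and this order cannot be lowered for either error, even in probability.

The second answer concerns most sample sizes. The *logarithmic density* of a set $B$ of positive integers is the limit of $(\log N)^{-1}\sum_{n\le N,\,n\in B}1/n$. Upper and lower logarithmic densities are the corresponding upper and lower limits. We construct estimators such that, for every $F\in\mathcal B$,

$$L_n+L_n^*=O_P\big((n\log n)^{-1/3}\big) \tag{1.2}$$

outside an $F$-dependent set of $n$ of logarithmic density zero. This order is again best possible (cf. Consequence 5.2). Our main result is the following dichotomy, valid for positive $b_n$ with $nb_n^3$ nonincreasing (cf. Theorem 4.1 and Consequence 5.1).

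* If $\sum b_n^3<\infty$, then for any estimators there is a log-concave $F\in\mathcal B$ under which $\{n:L_n\wedge L_n^*\le b_n\}$ has a.s. logarithmic density $0$.
* If $\sum b_n^3=\infty$, then there are estimators for which, under every $F\in\mathcal B$, the set $\{n:L_n\vee L_n^*\le b_n\}$ has a.s. upper logarithmic density $1$.

Informally, the series arises as follows. A small step of $J$ of size $v$, at distance $h$ from a step of size $m$, can conceal a displacement $vh/m$ of the larger step. This costs $mvh$ in both errors and goes undetected while $nv^2h^3$ is small. Forcing an error $b_n$ therefore uses variation of order $nb_n^3$ each time $n$ doubles, and the total variation is finite.

The closest earlier work is that of Lewis, Feng, Reeve, Xu and Samworth (2025). For log-concave densities with bounded score, and the analogous loss on the $x$-scale, they place the minimax risk between the orders $n^{-1/3}$ and $(\log n/n)^{1/3}$. The order in (1.1) is also what white noise theory suggests (cf. Donoho, Johnstone, Kerkyacharian and Picard, 1995; del Álamo and Munk, 2019). Fixed parameter rates were compared with minimax rates by Brown, Low and Zhao (1997), and, for the break point of a broken line, by Chen (2021). Antos, Györfi and Kohler (2000) proved fixed parameter lower bounds that hold for infinitely many $n$. We know of no earlier version of (1.2) or of the dichotomy for $J$ or $I$.

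## 2. Preliminaries on N.N.-Estimation and Taut Strings

We extend $g$ and $J$ by zero outside $[0,1]$. Let $\mu=dJ$, including the jumps at $0$ and $1$, and let $V=\|\mu\|$ be its total variation. For $F\in\mathcal B$ the function $g$ is Lipschitz on the line and $g''=\mu$.

Conversely, suppose that $g$ is positive on $(0,1)$, vanishes at both ends, and has a derivative satisfying (B.i). Then $Q(u)=\int_{1/4}^u dt/g(t)$ defines an $F\in\mathcal B$ whose density is positive everywhere. Our examples are specified in this way. The letters $C,c$ denote positive constants that do not depend on $n$.

Let $n^{3/5}\le k\le n^{3/4}$. For $1\le i<[n/k]$ let $\Pi_i=[ik/n,(i+1)k/n)$, with the first and last intervals enlarged so that together they cover $[0,1]$. Define

$$G_k(u)=\frac{k}{n\,(X_{(i+1)k:n}-X_{ik:n})},\qquad u\in\Pi_i,$$

and $G_k=0$ outside $[0,1]$. We may write $F(X_{i:n})=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. Put

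$$\zeta_i=1-(\Gamma_{(i+1)k}-\Gamma_{ik})/k,\qquad Z=\sum_i g(ik/n)\,\zeta_i1_{\Pi_i}.$$

**Lemma 2.1.** *Assume (B.i). On an event $\Omega_n$ of probability $1-O(n^{-2})$,*

$$\max_i|\zeta_i|\le3(\log n/k)^{1/2},\qquad \|G_k-g-Z\|_\infty\le(2\|J\|_\infty+o(1))\,k/n .$$

*Proof.* Bernstein's inequality gives, with the stated probability, the first bound and also $\max_i|\Gamma_i-i|\le C(n\log n)^{1/2}$. Since $Q'=1/g$, the mean value theorem gives

$$G_k(u)=g(u_i)\,\frac{\Gamma_{n+1}}n\,\frac1{1-\zeta_i},\qquad u\in\Pi_i,$$

where $|u-u_i|\le2k/n+C(\log n/n)^{1/2}$. Expand the last factor, and note that $(\log n/n)^{1/2}+\log n/k=o(k/n)$. ∎

Let $T$ be a bounded function on a compact interval $A$, and let $e>0$. A *taut string of radius $e$ around $T$* is a minimizer $\hat g$ of $\int_A(\hat g')^2$ among absolutely continuous functions with $|\hat g-T|\le e$ on $A$. If some admissible function has a finite integral, then a minimizer exists and $\hat g'$ is unique. Otherwise we put $\hat g=0$. For taut strings in statistics see Davies and Kovac (2001). The idea of minimizing Fisher information subject to the data goes back to Huber (1974) and Donoho (1988).

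**Lemma 2.2.** *Let $g$ be any Lipschitz function on $A$ such that $\mu=d(g'1_A)$ has finite total variation $V$. Suppose that $|T-g-\eta|\le e$ on $A$ for some Lipschitz function $\eta$. Then, with norms taken over $A$,*

$$\|\hat g'-g'\|_2^2\le4eV+\|\eta'\|_2^2,$$

$$\big|\|\hat g'\|_2^2-\|g'\|_2^2\big|\le8eV+\|\eta'\|_2^2+2\int|\eta|\,d|\mu| .$$

*Proof.* Put $w=\hat g-g$, so that $|w-\eta|\le2e$. Since $g+\eta$ is admissible, $\langle\hat g',\eta'-w'\rangle\ge0$. Hence

$$\langle w',w'-\eta'\rangle\le-\langle g',w'-\eta'\rangle=\int(w-\eta)\,d\mu\le2eV .$$

The first bound now follows from $2\langle w',\eta'\rangle\le\|w'\|_2^2+\|\eta'\|_2^2$. For the second use $\|\hat g'\|_2^2-\|g'\|_2^2=\|w'\|_2^2-2\int w\,d\mu$. ∎

**Lemma 2.3.** *Let $g,\tilde g$ define $F,\tilde F\in\mathcal B$ as above. Suppose that they have Lipschitz constant at most $2$, agree outside $[1/4,3/4]$, and are at least $1/48$ on this interval. Then, with an absolute constant $C$,*

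$$\chi^2(\tilde F,F):=\int(\tilde f/f-1)^2dF\le C\|\tilde g-g\|_2^2 .$$

*Proof.* We have $|\tilde Q-Q|\le C\|\tilde g-g\|_1$, and $\log\tilde f$ has Lipschitz constant at most $2$. Thus

$$|\log\tilde f(Q(u))-\log f(Q(u))|\le C\|\tilde g-g\|_1+C|\tilde g(u)-g(u)| .$$

The right side is bounded, so the same estimate holds for $|\tilde f(Q(u))/f(Q(u))-1|$. Square and integrate. ∎

## 3. The Best Rate for All Sample Sizes

Put $\lambda_n=(\log n/n)^{1/3}$, $G=G_{\lceil n\lambda_n\rceil}$ and

$$K_n=\sup\Big\{\frac{|G(u)-G(v)|}{|u-v|}:\ u,v\in[0,1],\ |u-v|\ge n^{-1/4}\Big\}.$$

**Theorem 3.1.** (i) *Let $J_n$ be the derivative of the taut string of radius $4(\|G\|_\infty+K_n)\lambda_n$ around $G$ on $[0,1]$, and let $I_n=\int_0^1J_n^2$. Under (B.i) alone, $L_n+L_n^*=O(\lambda_n)$ a.s.*

(ii) *Let $b_n>0$ and $\liminf b_n/\lambda_n=0$. For any estimators there is an $F\in\mathcal B$ under which neither $L_n$ nor $L_n^*$ is $O_P(b_n)$.*

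*Proof.* (i) By Lemma 2.1 and the Borel–Cantelli lemma,

$$\|G-g\|_\infty\le(3\|g\|_\infty+2\|J\|_\infty+o(1))\lambda_n\quad\text{a.s.}$$

In particular $\|G\|_\infty\to\|g\|_\infty$ and $K_n\to\|J\|_\infty$. So the radius is $O(\lambda_n)$ and eventually exceeds $\|G-g\|_\infty$. Apply Lemma 2.2 with $\eta=0$.

(ii) Let $\mathcal G$ consist of the functions $g$ on $[0,1]$ that equal $u(1-u)$ outside $[1/4,3/4]$, have an absolutely continuous derivative, and satisfy $\int_0^1|g''+2|\le1/16$. It is complete in the metric $\|g''-\tilde g''\|_1$, and Lemma 2.3 applies to any two of its members.

Consider either of the two errors. Let $\mathcal O_K$ be the set of $g\in\mathcal G$ such that $P_g\{\text{error}>Kb_n\}>1/3$ for some $n\ge K$. For fixed $n$, the law of the sample is continuous in $g$ in total variation, and $J$ and $I$ are continuous too. So $\mathcal O_K$ is open. By Baire's theorem it suffices to show that it is dense.

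Smooth functions with $\int|g''+2|<1/16$ are dense in $\mathcal G$. Fix such a $g$, a small $v>0$, and a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$. Put $h=(c_0\log n/(nv^2))^{1/3}$. Take $M=[1/(2h)]$ nonoverlapping intervals $[u_i,u_i+h]$ in $[1/4,3/4]$, and define

$$1/g_i(u)=1/g(u)+vh\,\varphi((u-u_i)/h).$$

As a function of $s$, the difference $(g_i-g)(u_i+hs)$ equals $-vh\,g(u_i)^2\varphi(s)+O(h^2)$ in $C^2[0,1]$, uniformly in $i$. Hence for large $n$

$$\|g_i''-g''\|_1\le Cv,\qquad\|g_i'-g'\|_2^2\ge cv^2h,\qquad\|g_i'\|_2^2-\|g'\|_2^2\ge cv^2h. \tag{3.1}$$

The last bound uses $\int(g_i-g)g''=O(h^2)$. For small $v$ we thus have $g_i\in\mathcal G$.

Since $\int\varphi=0$, the quantile functions of $g_i$ and $g$ agree outside $[u_i,u_i+h]$. Therefore the functions $f_i/f-1$ are orthogonal in $L^2(F)$. By Lemma 2.3,

$$\chi^2\Big(M^{-1}\sum_iF_i^{\otimes n},F^{\otimes n}\Big)\le M^{-1}\exp(Cnv^2h^3)=M^{-1}n^{Cc_0},$$

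which tends to zero if $c_0$ is small.

By (3.1), an estimate with error below $cv^2h/4$ at $g$ has error above $cv^2h/4$ at every $g_i$. So for large $n$, under one of $g,g_1,\dots,g_M$, the error is at least $cv^2h/4$ with probability greater than $1/3$. Finally, $v^2h$ is a fixed multiple of $\lambda_n$, so $cv^2h/4>Kb_n$ for infinitely many $n$. Thus $\mathcal O_K$ has a point within $Cv$ of $g$. ∎

## 4. An Example that is Difficult at Almost All Sample Sizes

In this section $b_n>0$, $nb_n^3$ is nonincreasing, and $\sum b_n^3<\infty$. Put $n_j=64^j$. Then $w_j=n_jb_{n_j}^3$ is nonincreasing and summable.

Choose a nonincreasing summable sequence $v_j\ge j^{-2}$ with $v_j/w_{[j/2]}\to\infty$. For instance, with $y_j=w_{[j/2]}+j^{-2}$, take $v_j=y_j+\sum_iy_{j\vee k_i}$, where $k_i$ increases fast enough. Define

$$a_j=4^{-j}v_j^{1/3},\qquad h_j=a_j/v_j .$$

Then $a_{j+1}\le a_j/4$, $a_j^2h_j=1/n_j$ and $\sum h_j<\infty$. Also $b_{n_{j-q}}/a_j=4^q(w_{j-q}/v_j)^{1/3}\to0$ for each fixed $q$.

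Let $m_q=4^{-q}$, $q\ge1$, and let $A_q$ be disjoint intervals of positive length in $[1/4,3/4]$. Choose $j_1<j_2<\cdots$ with $j_q\ge2q$ such that

$$\sum_{j\ge j_q}v_j\le\frac{m_q}{100},\qquad\frac1{n_{j_q}}+\sum_{j\ge j_q}h_j<\frac{|A_q|}2, \tag{4.1}$$

$$\frac1{n_j}+b_{n_{j-q}}\le\frac{m_qa_j}{100}\qquad(j\ge j_q). \tag{4.2}$$

Write $q(j)=q$ when $j_q\le j<j_{q+1}$.

A finite positive measure $\nu$ on $[1/4,3/4]$ determines the concave function $g(u)=\int(u\wedge z-uz)\,\nu(dz)$, for which

$$g'(u)=\int(1-z)\,\nu(dz)-\nu((0,u]),\qquad I=\int g\,d\nu . \tag{4.3}$$

Given $\theta\in\{0,1\}^{\mathbb N}$, we build a measure $\nu_\theta$. Start with an atom of mass $m_q$, called the $q$-th *core*, at the midpoint of each $A_q$. Then perform the following steps for $j=j_1,j_1+1,\dots$

*Step $j$.* Let $q=q(j)$, and let the $q$-th core have current mass $m$ and position $z$. Detach mass $v_j$ from it and place that mass at $z+\theta_jh_j$. Move the remaining core to $z-\theta_ja_j/(m-v_j)$. If $j=j_{q+1}-1$, finish by convolving the measure on $A_q$ with a smooth symmetric density on $[-\delta_q,\delta_q]$, where $\delta_q=1/n_{j_{q+1}}$.

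By (4.1), no mass leaves $A_q$, and the core always has mass at least $0.99m_q$. The mass and the barycentre of each $A_q$ are preserved. The final measure $\nu_\theta$ is absolutely continuous and has mass $1/3$. The corresponding $g_\theta$ therefore defines a log-concave $F_\theta\in\mathcal B$, and Lemma 2.3 applies to any two of these.

**Lemma 4.1.** *If $\theta$ and $\theta'$ first differ, among indices at least $j_1$, at $j$, then*

$$\chi^2(F_\theta,F_{\theta'})\le C_0/n_j, \tag{4.4}$$

$$\|J_\theta-J_{\theta'}\|_2^2\wedge|I_\theta-I_{\theta'}|\ge m_{q(j)}a_j/2, \tag{4.5}$$

*where $C_0$ is an absolute constant.*

*Proof.* Put $q=q(j)$. When $\theta_i=1$, the splitting at step $i$ subtracts from $g$ a triangular function. Its height is $a_i$, its apex is at the old core, and its base has length at most $2h_i$. The decrease in $I$ is the integral of this function against the sum of the old and new measures. It therefore lies between $0.99m_{q(i)}a_i$ and $1.01m_{q(i)}a_i$.

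The smoothing on $A_{q'}$ lowers both $g$ and $I$, each by at most $\delta_{q'}$, and $\sum_{q'\ge q}\delta_{q'}\le1/n_j$.

Consequently the $L^2$-distance from $g_\theta$, or from $g_{\theta'}$, to their common predecessor before step $j$ is at most

$$\sum_{i\ge j}a_i(2h_i)^{1/2}+1/n_j\le Cn_j^{-1/2}.$$

Lemma 2.3 gives (4.4).

Now let $\theta_j=1$ and $\theta_j'=0$. Since $\sum_{i>j}a_i\le a_j/3$, (4.2) yields

$$I_{\theta'}-I_\theta\ge(0.99-1.01/3-0.01)\,m_qa_j>m_qa_j/2 .$$

Let $z$ be the position of the core before step $j$. Its last position is at most $z-a_j/m_q$ under $\theta$, and at least $z-0.34a_j/m_q$ under $\theta'$. Also $\delta_q\le0.01a_j/m_q$. By (4.3), $|J_\theta-J_{\theta'}|\ge0.98m_q$ on an interval of length $0.64a_j/m_q$. This proves (4.5). ∎

**Theorem 4.1.** *Let $b_n>0$, let $nb_n^3$ be nonincreasing, and let $\sum b_n^3<\infty$. Fix any estimators $J_n,I_n$. For almost every $\theta$ under fair coin tossing, the set $\{n:L_n\wedge L_n^*\le b_n\}$ has logarithmic density zero, almost surely under $F_\theta$.*

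*Proof.* Let $P$ be the joint law of $\theta$ and the observations. Fix an integer $k$, and let $j_0$ be so large that $q(j+2k)\ge2k+1$ for $j\ge j_0$. For such $j$ and $n_{j-1}<n\le n_j$, (4.2) gives

$$b_n\le m_{q(j+2k)}\,a_{j+2k}/100 .$$

By (4.5), all $\theta$ with $\|J_n-J_\theta\|_2^2\le b_n$ have the same digits from $j_1$ to $j+2k$. The same holds for all $\theta$ with $|I_n-I_\theta|\le b_n$. Hence $L_n\wedge L_n^*\le b_n$ implies an event $E_n$ of the following form: $(\theta_{j+k+1},\dots,\theta_{j+2k})$ is one of two strings determined by $X_1,\dots,X_n$. Put

$$Y_j=\sum_{n_{j-1}<n\le n_j}n^{-1}1_{E_n}\le5 .$$

Define a second law $P^*$, under which $\theta$ has the same distribution and the observations are again independent given $\theta$. For $n_{j-1}<n\le n_j$, however, $X_n$ is drawn from the distribution obtained by replacing all digits of $\theta$ after the $(j+k)$-th by zero. Here $n_{-1}=0$.

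Under $P^*$ those later digits are independent of

$$\mathcal F_j=\sigma(\theta_1,\dots,\theta_{j+k},X_1,\dots,X_{n_j}).$$

So $E^*(Y_j\mid\mathcal F_j)\le10\cdot2^{-k}$, while $Y_j$ is $\mathcal F_{j+k}$-measurable. Apply Azuma's inequality to each residue class of $j$ modulo $k$. For $N\ge k$, the event

$$\Lambda_N=\Big\{\sum_{j=j_0}^NY_j>(10\cdot2^{-k}+1/k)N\Big\}$$

then satisfies $P^*(\Lambda_N)\le k\exp(-cN/k^3)$, with $c$ absolute.

By (4.4), the density of $P$ with respect to $P^*$ on $\sigma(\theta,X_1,\dots,X_{n_N})$ has second moment at most

$$\prod_{j=0}^N(1+C_0/n_{j+k})^{n_j}\le\exp\big(C_0(N+1)64^{-k}\big).$$

The Cauchy–Schwarz inequality gives

$$P(\Lambda_N)^2\le k\exp\big(C_0(N+1)64^{-k}-cN/k^3\big).$$

For every large $k$ it follows that $\sum_NP(\Lambda_N)<\infty$. So $P$-a.s. the set in the theorem has upper logarithmic density at most $10\cdot2^{-k}+1/k$. Let $k\to\infty$ and use Fubini's theorem. ∎

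## 5. Estimators that Attain the Lower Bound

The example shows that an optimal estimator must locate the corners of $g$ more finely than its own bandwidth. It must also do so without a logarithmic threshold. We use a median of linear predictors for the first purpose (cf. Heinonen and Neuvo, 1988; also the subcell resolution of Harten, 1989). For the second we use a tree-type selection rule (cf. Baraniuk, 1999).

Let $\varepsilon=\varepsilon_n$ satisfy

$$(\log n)^{-2}\le n\varepsilon_n^3\le1\quad\text{for large }n. \tag{5.1}$$

We consider only large $n$. Let $r=r_n$ be the power of $2$ with $1\le nr\varepsilon^2<2$, and let $p$ be the integer with $(\log n)^3\le2^p<2(\log n)^3$. For $0\le l\le p$ put

$$\rho_l=2^lr,\qquad\sigma_l=2^{-l/2}\varepsilon,\qquad t_l=2^{-l/4}\varepsilon/\rho_l .$$

Also put $\tau=(\log n)^{3/5}$ and $G=G_{\lceil n^{3/5}\rceil}$.

For a function $w$, let $S_lw$ be the linear interpolant on the grid $\rho_l\mathbb Z$ of the means of $w$ over $[x-\rho_l/2,x+\rho_l/2]$, $x\in\rho_l\mathbb Z$. Let $S_{-1}w(y)$ be the median of the three numbers

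$$2S_0w(y-3r)-S_0w(y-6r),\qquad S_0w(y),\qquad2S_0w(y+3r)-S_0w(y+6r). \tag{5.2}$$

All these operators commute with multiplication by scalars and with addition of affine functions.

A *node* is a pair $(l,x)$ with $0\le l\le p$ and $x\in\rho_l\mathbb Z$. Put

$$u_{l,x}(w)=\big(1-|\cdot-x|/\rho_l\big)_+\,(S_{l-1}w-S_lw),$$

so that $S_{-1}w=S_pw+\sum u_{l,x}(w)$. Fix a smooth $\psi$ with $1_{[-9,9]}\le\psi\le1_{[-10,10]}$, and let

$$\hat D_s(x)=\rho_s^{-2}\int\psi''\big((t-x)/\rho_s\big)G(t)\,dt .$$

The node $(l,x)$ is *kept* if at least one of the following holds, and *discarded* otherwise:

(k.i) $|\hat D_s(x)|>t_s$ for every $s$ with $l\le s\le p$,

(k.ii) $\|u_{l,x}(G)\|_\infty>\tau\varepsilon$.

Put

$$T=S_pG+\sum_{\text{kept}}u_{l,x}(G).$$

Let $\hat g$ be the taut string of radius $(1+51C_1)\varepsilon$ around $T$ on $[-1,2]$, where $C_1$ is the absolute constant of Lemma 5.1 below. Our estimators are $J_n=\hat g'$ on $(0,1)$ and $I_n=\int_0^1J_n^2$.

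For the analysis fix $F\in\mathcal B$; the constants $C,c$ may depend on $F$. Let $U_\rho$ be the uniform density on $[-\rho,\rho]$, and define

$$r'=4^{-p}r,\qquad R=32\rho_p,\qquad\bar g=g*U_{r'},\qquad\bar\mu=\mu*U_{r'} .$$

By (5.1), $r'\le2^{-p}\varepsilon$. The errors will be bounded in terms of

$$\omega(\rho)=\iint_{|s-t|\le\rho}|s-t|\,|\mu|(ds)\,|\mu|(dt),\qquad H_n=\|\bar\mu\|-\|\bar\mu*U_R\| .$$

Outside the event $\Omega_n$ of Lemma 2.1 we replace $G$ by $\bar g$, which does not affect statements in probability. Then $W=G-\bar g$ satisfies $|W|\le1$, and on $\Omega_n$ we have $|W-Z|\le C2^{-p}\varepsilon$.

Let $\varphi$ be bounded by $C$ and supported in an interval of length $C\rho_l$. Then $\rho_l^{-1}\int\varphi Z$ is a linear combination of $O(n\rho_l)$ independent centred exponential variables, with coefficients $O(1/(n\rho_l))$. Since $n\rho_l\sigma_l^2\ge1$, Bernstein's inequality gives

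$$P\Big\{\Big|\rho_l^{-1}\int\varphi W\Big|>t\sigma_l\Big\}\le Ce^{-ct^2},\qquad t>0. \tag{5.3}$$

Here only the range $t\sigma_l\le C$ needs checking, because $|W|\le1$.

Put $K_l(x)=[x-9\rho_l,x+9\rho_l]$ and $M_l(x)=|\bar\mu|(K_l(x))$. Then $\sum_xM_l(x)\le19V$ at each level. Replacing $G$ by $\bar g$ in $\hat D_s(x)$ gives

$$D_s(x)=\int\psi\big((t-x)/\rho_s\big)\,\bar\mu(dt).$$

The function $u_{l,x}(w)$ depends only on boundedly many means of $w$, over subintervals of $K_l(x)$ of length $\rho_l$ or $\rho_l/2$. Let $\xi_l(x)$ be the maximum of the moduli of these means for $w=W$ and of the numbers $\rho_l|\hat D_s(x)-D_s(x)|$, $l\le s\le p$. By (5.3) the $s$-th of these numbers has scale $2^{-3(s-l)/2}\sigma_l$. Therefore

$$P\{\xi_l(x)>t\sigma_l\}\le Ce^{-ct^2}. \tag{5.4}$$

When the node is understood we write $\rho,M,\xi$, and $u=u_{l,x}(\bar g)$, $\hat u=u_{l,x}(G)$. Both functions vanish unless $x\in[-1,2]$, so we consider only such nodes. There are at most $n$ of them. Finally, let

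$$\mathcal E(w)=\|w'\|_2^2+\int|w|\,d|\bar\mu| .$$

The functional $\mathcal E^{1/2}$ is subadditive.

**Lemma 5.1.** *With an absolute constant $C_1$, at every node*

$$\|u\|_\infty\le C_1\rho M,\qquad\|\hat u-u\|_\infty\le C_1\xi, \tag{5.5}$$

$$\mathcal E(u)\le CM\|u\|_\infty,\qquad\mathcal E(\hat u-u)\le C(\xi M+\xi^2/\rho). \tag{5.6}$$

*Moreover,*

$$\mathcal E(S_{-1}\bar g-\bar g)\le C(\omega(20r)+\varepsilon). \tag{5.7}$$

*Proof.* After subtraction of an affine function, $|\bar g|\le9\rho M$ on $K_l(x)$. The median is Lipschitz in its three arguments. This gives (5.5), and also $\|u'\|_\infty\le CM$ and $\|\hat u'\|_\infty\le C(M+\xi/\rho)$. Both $w=u$ and $w=\hat u-u$ are continuous with boundedly many quadratic pieces. Hence $\|w'\|_1\le C\|w\|_\infty$, and so $\mathcal E(w)\le C\|w\|_\infty(\|w'\|_\infty+M)$. This proves (5.6).

We next show that $S_{-1}$ reproduces every continuous broken line with one corner. By symmetry and the commutation properties, it suffices to check $S_{-1}w(y)=0$ for $w=(\cdot-y-d)_+$ with $d\ge0$.

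There is a centred random variable $\alpha$ with $|\alpha|\le3r/2$ such that $S_0w(y+ir)=Ew(y+ir+\alpha)$ for all integers $i$. So the first number in (5.2) is zero and the second is nonnegative. The third is

$$E\big[2(3r+\alpha-d)_+-(6r+\alpha-d)_+\big].$$

This equals $-d$ if $d\le3r/2$, and its integrand is nonpositive if $d>3r/2$. The median is therefore zero.

Now fix $x\in r\mathbb Z$ and write $K=K_0(x)$, $M=M_0(x)$. Choose $z\in K$ to minimize $d=\int_K|t-z|\,|\bar\mu|(dt)$. Then

$$dM\le\iint_{K\times K}|s-t|\,|\bar\mu|(ds)\,|\bar\mu|(dt).$$

On $K$, the function $\bar g$ is an affine function plus $\int_K(\cdot-t)_+\bar\mu(dt)$. It is thus within $d$ of a broken line with its corner at $z$. Hence $w=S_{-1}\bar g-\bar g$ satisfies $|w|\le4d$ on $[x-r,x+r]$.

On that interval the supremum and the variation of $w'$ are $O(M)$. Indeed, after the affine subtraction, $S_{-1}\bar g$ has boundedly many linear pieces with slopes $O(M)$. Integration by parts shows that the interval contributes at most $CdM$ to $\mathcal E(w)$. Summing over $x$ and using $|\bar\mu|\le|\mu|*U_{r'}$, we get $\mathcal E(w)\le C(\omega(20r)+r'V^2)$. ∎

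Rule (k.i) can miss a node at which positive and negative parts of $\bar\mu$ cancel. The next lemma bounds the mass involved.

**Lemma 5.2.** *For $l\le s\le p$ let $\mathcal X=\{x\in\rho_l\mathbb Z:|D_s(x)|<M_l(x)/2\}$. Then $\sum_{x\in\mathcal X}M_l(x)\le CH_n$.*

*Proof.* For $x\in\mathcal X$,

$$2\min_\pm\bar\mu^\pm\big([x-10\rho_s,x+10\rho_s]\big)\ge M_s(x)-|D_s(x)|\ge M_s(x)/2 .$$

Let $\mathcal X'$ be a maximal subset of $\mathcal X$ with mutual distances at least $\rho_s$. Each $K_l(x)$ with $x\in\mathcal X$ lies in some $K_s(x')$ with $x'\in\mathcal X'$. Hence $\sum_{\mathcal X}M_l\le19\sum_{\mathcal X'}M_s$. By bounded overlap, for every $y$,

$$\sum_{x\in\mathcal X',\ |x-y|\le R/2}M_s(x)\le84\min_\pm\bar\mu^\pm\big([y-R,y+R]\big).$$

Integrate over $y$. The left side gives $R\sum_{\mathcal X'}M_s$. The right side gives $84RH_n$, because $2\min_\pm\bar\mu^\pm(A)=|\bar\mu|(A)-|\bar\mu(A)|$. ∎

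**Lemma 5.3.** $L_n+L_n^*=O_P\big(\varepsilon+\omega(20r)+p^3\tau H_n\varepsilon\big)$.

*Proof.* By (5.3) and (5.4), with probability tending to one,

$$\|S_pW\|_\infty\le\varepsilon\quad\text{and}\quad C_1\xi\le\tau\varepsilon/2\ \text{ at all nodes.} \tag{5.8}$$

We work on this event. We have

$$T-\bar g=S_pW+(S_{-1}\bar g-\bar g)+\sum_{\text{kept}}(\hat u-u)-\sum_{\text{discarded}}u .$$

By (5.5), the discarded nodes with $M\le4t_l$ contribute at most $8C_1\varepsilon\sum_l2^{-l/4}\le51C_1\varepsilon$ at any point. Thus $|T-\bar g-\eta|\le(1+51C_1)\varepsilon$, where

$$\eta=(S_{-1}\bar g-\bar g)+\sum_{l=0}^p\eta_l$$

and $\eta_l$ collects the remaining terms of level $l$. At most two of these terms are nonzero at any point, so $\mathcal E(\eta_l)$ is at most twice the sum of their values of $\mathcal E$. There are three kinds of terms.

*Nodes kept by (k.ii).* By (5.5) and (5.8), $C_1\rho M\ge\|u\|_\infty\ge\tau\varepsilon/2\ge C_1\xi$. Hence $\mathcal E(\hat u-u)\le C\xi M$. By (5.4),

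$$E\sum_x\xi M\le C\sigma_l . \tag{5.9}$$

*Nodes kept by (k.i).* In view of (5.6) and (5.9), only the sum of $\xi^2/\rho$ needs a bound. Let $\pi(x)$ be the probability of (k.i). Let $s(x)$ be the largest $s\in[l,p]$ with $|D_s(x)|\le t_s/2$, and put $s(x)=l-1$ if there is none.

If $s(x)\ge l$, then (5.3) gives $\pi(x)\le C\exp(-c2^{s(x)/2})$. In particular $\pi(x)\le n^{-4}$ if $s(x)=p$. For $l\le s\le p$ we have $\sum_x|D_s(x)|\le21\cdot2^{s-l}V$. So the number of nodes with $s(x)=s-1$ is at most

$$C2^{s-l}/t_s=C2^{9(s-l)/4}/t_l .$$

Since $t_l\le1$, it follows that $\sum_x\pi(x)^{1/2}\le C/t_l$. By (5.4) and the Cauchy–Schwarz inequality,

$$E\sum_{x:\ \text{(k.i)}}\xi^2/\rho_l\le\frac{C\sigma_l^2}{\rho_lt_l}=C2^{-3l/4}\varepsilon .$$

*Discarded nodes with $M>4t_l$.* For some $s\in[l,p]$ we have $|\hat D_s(x)|\le t_s<M/4$. If $|D_s(x)|\ge M/2$, then $\xi\ge\rho M/4$. In this case $\mathcal E(u)\le C\xi M$, and (5.9) applies.

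Otherwise $x$ belongs to one of the at most $p+1$ sets of Lemma 5.2. Since (k.ii) fails, $\|u\|_\infty\le2\tau\varepsilon$, and so $\mathcal E(u)\le C\tau\varepsilon M$. These nodes contribute at most $Cp\tau\varepsilon H_n$ in total.

Altogether, the expectation of $\mathcal E(\eta_l)$ over the event (5.8) is at most $C(2^{-l/2}+p\tau H_n)\varepsilon$. Summing square roots and using (5.7), we obtain

$$\mathcal E(\eta)=O_P\big(\varepsilon+\omega(20r)+p^3\tau H_n\varepsilon\big).$$

Lemma 2.2, applied to $\bar g$ on $[-1,2]$, gives the same bound for $\|\hat g'-\bar g'\|_2^2$ and for $\big|\|\hat g'\|_2^2-\|\bar g'\|_2^2\big|$. By integration by parts, both $\|\bar g'-g'\|_2^2$ and $\big|\|\bar g'\|_2^2-\|g'\|_2^2\big|$ are at most $2V\|\bar g-g\|_\infty\le C\varepsilon$. Finally, the integral of $(\hat g')^2$ outside $[0,1]$ is at most $\|\hat g'-g'\|_2^2$. ∎

It remains to show that a fixed $F$ can make the last two terms of Lemma 5.3 large only rarely.

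**Lemma 5.4.** *Let $B_1=\{n:\omega(20r_n)>\varepsilon_n\}$ and $B_2=\{n:H_n>(\log n)^{-2/3}\}$. Then $\sum_{n\in B_1}\varepsilon_n^3<\infty$, and $B_2$ has logarithmic density zero.*

*Proof.* Fix a power $r$ of $2$. If $n\in B_1$ and $r_n=r$, then $n>1/(r\,\omega(20r)^2)$ and $\varepsilon_n^3\le(2/(nr))^{3/2}$. These $n$ therefore contribute at most $C\omega(20r)/r$ to the series. Summing over all powers of $2$,

$$\sum_r\frac{\omega(20r)}r=\iint_{s\ne t}|s-t|\sum_{r\ge|s-t|/20}\frac1r\ |\mu|(ds)\,|\mu|(dt)\le40V^2 .$$

Next let $\kappa(\rho)=\|\mu*U_\rho\|$. Since $U_{2\rho}$ is the average of two translates of $U_\rho$, the differences $\kappa(\rho)-\kappa(2\rho)$ are nonnegative. Their sum over the powers of $2$ is at most $V$. Also $\|U_{r'}*U_R-U_R\|_1\le r'/R$, so

$$H_n\le\kappa(r')-\kappa(R)+V(\log n)^{-9}.$$

By (5.1), both $r'$ and $R$ are within a factor $(\log n)^7$ of $n^{-1/3}$. Thus a given difference $\kappa(\rho)-\kappa(2\rho)$ enters this bound for an $n\le N$ only if $n\rho^3$ is within a factor $(\log N)^{21}$ of $1$. The sum of $1/n$ over such $n$ is $O(\log\log N)$, uniformly in $\rho$. Hence $\sum_{n\le N}H_n/n=O(\log\log N)$, and

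$$\sum_{n\le N,\ n\in B_2}1/n=O\big((\log N)^{2/3}\log\log N\big)=o(\log N).\qquad∎$$

Since $p^3\tau(\log n)^{-2/3}\to0$, Lemmas 5.3 and 5.4 prove the following.

**Theorem 5.1.** *Assume (5.1). For every $F\in\mathcal B$ there are nonrandom sets $B_1,B_2$, with $\sum_{n\in B_1}\varepsilon_n^3<\infty$ and $B_2$ of logarithmic density zero, such that the above estimators satisfy $L_n+L_n^*=O_P(\varepsilon_n)$ as $n\to\infty$ outside $B_1\cup B_2$.*

This gives the converse of Theorem 4.1.

**Consequence 5.1.** *Let $b_n>0$, let $nb_n^3$ be nonincreasing, and let $\sum b_n^3=\infty$. There are estimators, depending on $(b_n)$, such that under every $F\in\mathcal B$ the set $\{n:L_n\vee L_n^*\le b_n\}$ has a.s. upper logarithmic density one.*

*Proof.* Put $\beta_n^3=b_n^3/\sum_{i\le n}b_i^3$. Then $\beta_n=o(b_n)$ and $n\beta_n^3$ decreases to zero. By the Abel–Dini theorem, $\sum\beta_n^3=\infty$.

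Apply Theorem 5.1 with $\varepsilon_n=\beta_n\vee(n\log^2n)^{-1/3}$, and let $B=B_1\cup\{n:\varepsilon_n>\beta_n\}$. Then $\sum_{n\in B}\beta_n^3<\infty$. If $B$ had positive lower logarithmic density, summation by parts against the monotone sequence $n\beta_n^3$ would make this sum infinite. So $B\cup B_2$ has lower logarithmic density zero.

Outside this set, $L_n+L_n^*=o_P(b_n)$. Therefore

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1nP\{L_n\vee L_n^*>b_n\}=0,$$

and Fatou's lemma completes the proof. ∎

For example, $(n\log n\log\log n)^{-1/3}$ is attainable in this sense, while $(n\log n)^{-1/3}(\log\log n)^{-\gamma}$ is not for any $\gamma>1/3$.

**Consequence 5.2.** *There are estimators such that, for every $F\in\mathcal B$, (1.2) holds along an $F$-dependent set of logarithmic density one. If $0<c_n=o((n\log n)^{-1/3})$, then for any estimators there is a log-concave $F\in\mathcal B$ under which neither $L_n$ nor $L_n^*$ is $O_P(c_n)$ along any set of logarithmic density one.*

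*Proof.* Take $\varepsilon_n=(n\log n)^{-1/3}$ in Theorem 5.1. By Kronecker's lemma, $B_1$ has logarithmic density zero. This proves the first statement.

For the second, choose integers $N_i\ge2$ with $N_{i+1}>N_i^2$ and $nc_n^3\log n\le4^{-i}$ for $n\ge N_i$. Define $b_n$ by

$$nb_n^3=\sum_i2^{-i}(\log N_i)^{-1}1\{n\le N_i^2\}.$$

This sequence satisfies the conditions of Theorem 4.1. For an $F$ supplied by that theorem, the logarithmic averages of $P\{L_n\wedge L_n^*\le b_n\}$ tend to zero, by dominated convergence.

On the other hand, $b_n/c_n\to\infty$ along $\bigcup_i[N_i,N_i^2]$, a set of upper logarithmic density at least $1/2$. If either error were $O_P(c_n)$ along a set of logarithmic density one, the same averages would have upper limit at least $1/2$. ∎

*Remark 5.1.* The upper bounds use only that $\mu$ is a finite measure. They remain valid when $J$ has bounded variation and jumps, as it does for the Laplace law.

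*Remark 5.2.* Theorem 3.1(i) covers every distribution allowed in Consequence 3.3 of Csörgő and Révész (1986). Our examples satisfy their conditions (a.i)–(a.vi), but are not required to have bounded $f''$ or $J'$. The lower bounds therefore concern Beran's condition, and make no claim about the smaller class with bounded $J'$.
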